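\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\rank}{\mathrm{rank}}

\title{Optimal Sample Complexity for Approximate Low-Rank\\ Matrix Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many random entries of an $n\times m$ matrix are needed to come within $\e$ of the mean squared error of a bounded rank-$r$ approximation. We show that $O(r(n+m)(1+\sigma_\e^2)/\e)$ entries suffice for an estimator that uses both the max-norm and the trace-norm. Here $\sigma_\e^2$ is the mean squared noise on the noisiest $\e$ fraction of the entries. The bound has no logarithmic factors, it allows noise that is adversarial or has only two moments, and it is minimax optimal. We also determine the sample complexity of max-norm constrained least squares. These results answer two questions of Foygel and Srebro.
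\end{abstract}

\section{Introduction}

We study the reconstruction of a matrix $Y\in\R^{n\times m}$ from $s$ of its entries, chosen uniformly at random. We write $Y=M+Z$, where $M$ has rank at most $r$ and entries in $[-1,1]$, and $Z$ is arbitrary, with mean squared entry $\sigma^2$. The aim is to compute a matrix $\hat X$ whose mean squared distance from $Y$ is at most $\sigma^2+\e$. No incoherence condition is placed on $M$.

Two kinds of guarantee are known for this problem. Under a mild bound on the entries of $Z$, \citet{FS} showed that least squares with a max-norm constraint succeeds with
\begin{equation}\label{eq:FS}
s=O\left(\frac{r(n+m)}{\e}\cdot\frac{\sigma^2+\e}{\e}\cdot\log^3(1/\e)\right).
\end{equation}
The trace-norm estimator of \citet{KLT} has a sample size linear in $1/\e$, but it pays for the largest entry of $Z$ and for a factor of $\log n$. Later work removed this logarithm for certain kinds of independent mean-zero noise \citep{Klopp,LW}. Foygel and Srebro asked whether the quadratic dependence on $1/\e$ in \eqref{eq:FS} is necessary, and suggested that the factor $\log^3(1/\e)$ comes only from the proof.

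In this paper we give an estimator, computable by semidefinite programming, that succeeds with
\begin{equation}\label{eq:ours}
s=O\left(\frac{r(n+m)}{\e}\cdot(1+\sigma_\e^2)\right),
\end{equation}
where $\sigma_\e^2$ is the average of the largest $\e$ fraction of the numbers $Z_{ij}^2$. Since $\sigma_\e^2\le\min\{\sigma^2/\e,\max_{ij}Z_{ij}^2\}$, this implies both earlier sample sizes with their logarithms removed. It can also be polynomially smaller than both. For example, if the entries of $Z$ have a bounded fourth moment, the dependence on $\e$ is $\e^{-3/2}$, against $\e^{-2}\log^3(1/\e)$ in \eqref{eq:FS}. The bound \eqref{eq:ours} extends to random noise with only two moments.

We also prove a matching lower bound. It shows that the quadratic dependence in \eqref{eq:FS} is necessary if only $\sigma^2$ is controlled, even when the noise is independent and mean-zero. Finally, for the estimator of Foygel and Srebro itself, we replace $\log^3(1/\e)$ by a single logarithm, which multiplies only the noiseless term, and we show that this logarithm cannot be removed.

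\paragraph{Notation.}
We take $n\ge m$ and put $N=n+m$. Rows and columns are indexed by disjoint sets $I$ and $J$. For a matrix $A$, we write $|A|_\infty$ for the largest magnitude of an entry and $\overline A$ for the average entry. Inner products are normalized: $\ip AB=\frac1{nm}\sum_{ij}A_{ij}B_{ij}$ and $\|A\|^2=\ip AA$. The Euclidean norm of a vector is $|u|$, and $\Dy=\{1,2,4,\dots\}$. The letter $C$ denotes a sufficiently large numerical constant, and $0<\e\le1$ throughout.

\section{The Two Norms and the Noise Level}

\begin{definition}
The normalized {\bf trace-norm} $\|X\|_*$ is the sum of the singular values of $X$, divided by $\sqrt{nm}$. The {\bf max-norm} $\mx X$ is the least value of $\max_{i\in I}|u_i|\cdot\max_{j\in J}|u_j|$ over all families of vectors $(u_k)_{k\in I\cup J}$ with $X_{ij}=u_i\cdot u_j$.
\end{definition}

Both norms are controlled by the rank \citep[Section 2]{FS}:
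\begin{equation}\label{eq:rank}
\|X\|_*\le\sqrt{\rank X}\,\|X\|,\qquad |X|_\infty\le\mx X\le\sqrt{\rank X}\,|X|_\infty .
\end{equation}
If $\|X\|_*\le1$, the singular value decomposition gives vectors with
\begin{equation}\label{eq:factor}
X_{ij}=u_i\cdot u_j,\qquad \frac1n\sum_{i\in I}|u_i|^2\le1,\qquad\frac1m\sum_{j\in J}|u_j|^2\le1 .
\end{equation}
We also use Grothendieck's inequality, whose constant is less than $2$ \citep[see][]{SS}. For all $G,X\in\R^{n\times m}$,
\begin{equation}\label{eq:groth}
\sum_{ij}G_{ij}X_{ij}\le2\mx X\max_{\xi\in\{\pm1\}^{I\cup J}}\sum_{ij}G_{ij}\xi_i\xi_j .
\end{equation}

The sample consists of triples $(i_t,j_t,y_t)$ for $t=1,\dots,s$. The locations $(i_t,j_t)$ are uniform, and are drawn with or without replacement. Given the locations, the responses $y_t$ are independent, and the law of each depends only on its location. We write $(i,j,y)$ for a generic observation, abbreviate $A_{i_tj_t}$ to $A_t$, and set
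\[
Y_{ij}=\E[y\mid i,j],\qquad V_{ij}=\E[(y-M_{ij})^2\mid i,j],\qquad\sigma^2=\overline V .
\]
Two cases are of particular interest. In the \emph{fixed-matrix model}, $y=Y_{ij}=M_{ij}+Z_{ij}$, so $V_{ij}=Z_{ij}^2$. In the \emph{mean-zero model}, the responses are random and $Y=M$.

\begin{definition}
The {\bf noise level at scale $\e$} is
\[
\sigma_\e^2=\max\left\{\ip VW:\ 0\le W_{ij}\le1/\e,\ \overline W\le1\right\}.
\]
\end{definition}

When $\e nm$ is an integer, $\sigma_\e^2$ is the average of the $\e nm$ largest entries of $V$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sigma_\e^2\le\e^{-2/p}\,\eta_p^2\quad\text{for }2\le p\le\infty,\qquad\text{where }\ \eta_p=\Big(\frac1{nm}\sum_{ij}V_{ij}^{p/2}\Big)^{1/p}.
\end{equation}
In particular $\eta_2^2=\sigma^2$ and $\eta_\infty^2=|V|_\infty$.

\section{Reconstruction Guarantees}

From now on $\rank M\le r$ and $|M|_\infty\le1$, where $r\ge1$. The guarantee we seek is
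\begin{equation}\label{eq:goal}
\|\hat X-Y\|^2\le\|M-Y\|^2+\e .
\end{equation}
This reads $\|\hat X-Y\|^2\le\sigma^2+\e$ in the fixed-matrix model, and $\|\hat X-M\|^2\le\e$ in the mean-zero model.

Our estimator discards some large observations and retains a set $T\subseteq\{1,\dots,s\}$. It then computes
\begin{equation}\label{eq:est}
\hat X=\mathop{\arg\min}_{\mx X\le\sqrt r}\ \|X-\tilde Y\|^2+2\lambda\|X\|_*,\qquad\text{where }\ \tilde Y=\frac{nm}{s}\sum_{t\in T}y_t\,e_{i_t}e_{j_t}^\top .
\end{equation}
This problem is semidefinite representable. Given a confidence parameter $D\ge N$, we use
\begin{equation}\label{eq:params}
\lambda=\frac16\sqrt{\frac\e r},\qquad\tau=\frac{\lambda s}{1600D},\qquad R=\frac1{\sqrt\e},\qquad h_t=\frac{y_t}\tau .
\end{equation}
None of these choices requires knowledge of the noise level.

\begin{theorem}\label{thm:fixed}
In the fixed-matrix model, let $Z$ be arbitrary. For $0<\delta<1$, take $D=n+m+\log(1/\delta)$ and $T=\{t:|h_t|\le1/R\}$. If
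\[
s\ge C\,\frac{r\,(n+m+\log(1/\delta))}{\e}\,(1+\sigma_\e^2),
\]
then the estimator \eqref{eq:est} satisfies \eqref{eq:goal} with probability at least $1-\delta$. This holds for sampling with or without replacement.
\end{theorem}

For random noise with heavy tails, truncation at $1/R$ may introduce too much bias. We therefore let each row and column choose its own threshold. Put $\mu_k=1/n$ for $k\in I$ and $\mu_k=1/m$ for $k\in J$. Let $a_k$ be the least $a\in\Dy$ such that
\begin{equation}\label{eq:levels}
\sum_{t:\,k\in\{i_t,j_t\}}h_t^2\,\ind{1/R<|h_t|\le1/a}\le20D\mu_k .
\end{equation}
Such an $a$ exists, because the sum vanishes when $a\ge R$.

\begin{theorem}\label{thm:random}
Let the responses have arbitrary distributions with finite second moments. For $\beta\ge1$, take $D=\beta(n+m)$ and $T=\{t:|h_t|\min(a_{i_t}a_{j_t},R)\le1\}$. If
\[
s\ge C\beta\,\frac{r(n+m)}{\e}\,(1+\sigma_\e^2),
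\]
then the estimator \eqref{eq:est} satisfies \eqref{eq:goal} with probability at least $1-(n+m)^{-\beta}$. This holds for sampling with or without replacement.
\end{theorem}

The next theorem shows that these sample sizes are optimal.

\begin{theorem}\label{thm:lower}
Let $b\ge0$, $\e\le1/5$ and $m\ge60r(1+b^2)^2/\e$, and suppose that
\[
s\le10^{-3}\,\frac{rn}\e\,(1+b^2).
\]
Fix any estimator and either sampling scheme. In each of the fixed-matrix and mean-zero models, there is an instance on which \eqref{eq:goal} fails with probability at least $1/2$. In this instance $|y-M_{ij}|\le b$ always, and the noise vanishes outside a set of at most $5\e nm$ entries.
\end{theorem}

\begin{remark}\label{rem:minimax}
Fix $p\in[2,\infty]$, and consider all instances with $\eta_p\le\eta$. Combine \eqref{eq:holder} with Theorems~\ref{thm:fixed} and~\ref{thm:random}, and apply Theorem~\ref{thm:lower} with $b=\eta(5\e)^{-1/p}$. In the range of that theorem, the minimax sample complexity in either model is
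\[
\Theta\left(\frac{r(n+m)}\e\left(1+\eta^2\e^{-2/p}\right)\right).
\]
The case $p=2$ is \eqref{eq:FS} without its logarithmic factor. For large $n$, the hard instances also satisfy the entrywise noise bounds assumed by \citet{FS}. Some lower bound on $m$ is needed in Theorem~\ref{thm:lower}, since a fixed matrix is determined by its $nm$ entries.
\end{remark}

Our last result concerns the estimator behind \eqref{eq:FS}. Let $\K=\{X:\mx X\le\sqrt r,\ |X|_\infty\le1\}$. We call any minimizer of $\sum_t(y_t-X_t)^2$ over $\K$ a \emph{least-squares solution}.

\begin{theorem}\label{thm:ls}
Consider the fixed-matrix model with $n\ge2$, sampled with replacement.
\begin{itemize}
\item[a.] {\bf One logarithm suffices.} If $|Z|_\infty\le\sqrt{rn/\log n}$, $\beta\ge1$, and
\[
s\ge C\,\frac{r(n+m)}\e\left(\beta\,\frac{\sigma^2+\e}\e+\log\frac1\e\right),
\]
then with probability at least $1-n^{-\beta}$ every least-squares solution satisfies \eqref{eq:goal}.
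\item[b.] {\bf One logarithm is necessary.} If $Y=M=0$, $\e\le2^{-18}$, $m\ge r/\e$ and $s\le\frac{rn}{64\e}\log\frac1\e$, then with probability at least $3/4$ some least-squares solution violates \eqref{eq:goal}.
\end{itemize}
\end{theorem}

In Section~\ref{sec:reduction} we reduce Theorems~\ref{thm:fixed} and~\ref{thm:random} to a deviation bound on the intersection of a trace-norm ball and a max-norm ball. Section~\ref{sec:light} contains the main concentration lemma. The four theorems are then proved in order in Sections~\ref{sec:pf1} to~\ref{sec:pf4}.

\subsection{Reduction to the intersection of two balls}\label{sec:reduction}

Let
\[
\B=\{\Delta:\ \|\Delta\|_*\le1,\ \mx\Delta\le R\}.
\]
The following lemma adapts the oracle inequality of \citet{KLT}. Their argument needs a deviation bound on the whole trace-norm ball. The max-norm constraint in \eqref{eq:est} lets us work with $\B$ alone.

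\begin{lemma}\label{lem:oracle}
Write $h=y/\tau$. The estimator \eqref{eq:est} satisfies \eqref{eq:goal} whenever
\begin{equation}\label{eq:dev}
\sum_{t\in T}h_t\Delta_t-s\,\E[h\Delta_{ij}]\le1600D\qquad\text{for all }\Delta\in\B .
\end{equation}
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:dev} by $\tau/s$ shows that $\ip{\tilde Y-Y}{\cdot}\le\lambda$ on $\B$. By \eqref{eq:rank}, $M$ is feasible in \eqref{eq:est}, so $\Delta=\hat X-M$ has $\mx\Delta\le2\sqrt r$. By homogeneity,
\[
\ip{\tilde Y-Y}\Delta\le\lambda\left(\|\Delta\|_*+2\sqrt{r\e}\right).
\]
By strong convexity, the objective at $M$ exceeds its minimum by at least $\|\Delta\|^2$. Expanding the squares gives
\begin{align*}
\|\hat X-Y\|^2-\|M-Y\|^2&\le2\ip{\tilde Y-Y}\Delta+2\lambda\big(\|M\|_*-\|\hat X\|_*\big)-\|\Delta\|^2\\
&\le4\lambda\sqrt{r\e}+2\lambda\big(\|\Delta\|_*+\|M\|_*-\|\hat X\|_*\big)-\|\Delta\|^2 .
\end{align*}
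Let $P$ and $Q$ project onto the orthogonal complements of the column and row spaces of $M$. Put $\Delta_2=P\Delta Q$ and $\Delta_1=\Delta-\Delta_2$. Then $\rank\Delta_1\le2r$, $\|\Delta_1\|\le\|\Delta\|$, and $\|M+\Delta_2\|_*=\|M\|_*+\|\Delta_2\|_*$. By the triangle inequality and \eqref{eq:rank},
\[
\|\Delta\|_*+\|M\|_*-\|\hat X\|_*\le2\|\Delta_1\|_*\le2\sqrt{2r}\,\|\Delta\| .
\]
Maximizing over $\|\Delta\|$ bounds the excess error by $4\lambda\sqrt{r\e}+8r\lambda^2=\frac89\e$.
\end{proof}

We use only two properties of the sample to prove \eqref{eq:dev}. The first is a moment bound. With $C=72\cdot1600^2$, the sample size in either theorem ensures that $\tau^2\ge2(1+\sigma_\e^2)s/D$. Since $\E[y^2\mid i,j]\le2+2V_{ij}$, the definition of $\sigma_\e^2$ gives
\begin{equation}\label{eq:moment}
s\,\E[h^2W_{ij}]\le D\max\{\overline W,\ \e|W|_\infty\}\qquad\text{for every entrywise nonnegative }W .
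\end{equation}
The second is that, for every nonnegative function $f$,
\begin{equation}\label{eq:product}
\E\prod_{t=1}^sf(i_t,j_t,y_t)\le(\E f)^s\le\exp\big(s(\E f-1)\big).
\end{equation}
With replacement, the first step is an equality. Without replacement, the left side is the average, over all sets of $s$ locations, of the product of the numbers $\E[f\mid i,j]$. The first step is then Maclaurin's inequality. We can therefore treat the two sampling schemes together.

\subsection{Concentration for light observations}\label{sec:light}

Call $x\in\Dy^{I\cup J}$ an \emph{envelope} if $\frac1n\sum_{i\in I}x_i^2\le6$ and $\frac1m\sum_{j\in J}x_j^2\le6$. There are at most $5^N$ envelopes. To see this, note that the weights $\prod_k(2x_k)^{-1}$ sum to $1$ over $\Dy^{I\cup J}$, and that each envelope has weight at least $(2\sqrt6)^{-N}$ by the AM--GM inequality.

We say that $x$ \emph{covers} $\Delta$ if $\Delta_{ij}=u_i\cdot u_j$ for some vectors with $|u_k|\le x_k$. Let $\Delta\in\B$, and let $a\in\Dy^{I\cup J}$ have mean square at most $2$ on each of $I$ and $J$. Then $\Delta$ is covered by an envelope $x\ge a$. Indeed, take the vectors in \eqref{eq:factor} and round $\max(a_k,|u_k|)$ up to an element $x_k$ of $\Dy$. This gives $x_k^2\le a_k^2+4|u_k|^2$.

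Define
\[
w_{ij}(x)=\min(x_ix_j,R),\qquad g_t(x)=|h_t|\,w_{i_tj_t}(x).
\]
If $x$ covers $\Delta\in\B$, then $|\Delta_{ij}|\le w_{ij}(x)$. For an envelope, the numbers $w_{ij}(x)^2$ have average at most $36$ and maximum at most $1/\e$. These are the two quantities that appear in \eqref{eq:moment}, so
\begin{equation}\label{eq:gmoment}
s\,\E[g(x)^2]\le36D .
\end{equation}
Call observation $t$ \emph{light} for $x$ if $g_t(x)\le1$, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:light}
Let $h$ be any function of an observation that satisfies \eqref{eq:moment}, and let $D\ge N$. With probability at least $1-e^{-D}$, for every envelope $x$ and every $\Delta\in\B$ covered by $x$,
\[
\sum_{t:\,g_t(x)\le1}h_t\Delta_t-s\,\E[h\Delta_{ij}]\le160D .
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $G=\sum_{t:\,g_t\le1}h_te_{i_t}e_{j_t}^\top-s\,\E[h\,e_ie_j^\top]$. For any fixed matrix $\Gamma$ with $|\Gamma_{ij}|\le w_{ij}$,
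\[
\exp\big(h\Gamma_{ij}\ind{g\le1}\big)\le1+h\Gamma_{ij}+g^2 .
\]
When $g\le1$, this follows from $e^z\le1+z+z^2$ for $|z|\le1$. When $g>1$, it follows from $|h\Gamma_{ij}|\le g\le g^2$. By \eqref{eq:product} and \eqref{eq:gmoment}, $\E\exp(\sum_{ij}G_{ij}\Gamma_{ij})\le e^{36D}$. Hence $\sum_{ij}G_{ij}\Gamma_{ij}\le40D$, except with probability $e^{-4D}$.

Split the entries into $\Omega_1=\{(i,j):x_ix_j\le R\}$ and its complement $\Omega_2$. We apply the last bound to
\[
\Gamma_{ij}=\xi_i\xi_j\,w_{ij}\,\ind{(i,j)\in\Omega_l}
\]
for every envelope $x$, sign vector $\xi$ and $l\in\{1,2\}$. There are at most $2\cdot10^N\le e^{3D}$ choices, so all these bounds hold with probability at least $1-e^{-D}$. By \eqref{eq:groth}, we then have
\[
\sum_{(i,j)\in\Omega_l}G_{ij}w_{ij}X_{ij}\le80D\qquad\text{whenever }\mx X\le1 .
\]
Now let $x$ cover $\Delta\in\B$. On $\Omega_1$ take $X_{ij}=(u_i/x_i)\cdot(u_j/x_j)$, and on $\Omega_2$ take $X=\Delta/R$. In both cases $\mx X\le1$, and $w_{ij}X_{ij}=\Delta_{ij}$ on the set in question. Adding the two bounds proves the lemma.
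\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}: arbitrary fixed noise}\label{sec:pf1}

The truncated variable $h'=h\ind{|h|\le1/R}$ also satisfies \eqref{eq:moment}. With $h'$ in place of $h$, every observation is light for every envelope. Every $\Delta\in\B$ is covered by some envelope, so Lemma~\ref{lem:light} gives, with probability at least $1-e^{-D}\ge1-\delta$,
\[
\sum_{t\in T}h_t\Delta_t-s\,\E[h'\Delta_{ij}]\le160D\qquad\text{for all }\Delta\in\B .
\]
It remains to bound the bias. Let $W_{ij}=\ind{|Y_{ij}|>\tau/R}$. If $\overline W>\e$, then \eqref{eq:moment} would give $s\e\overline W<s\,\E[h^2W_{ij}]\le D\overline W$, which contradicts $s\e\ge D$. Hence $\overline W\le\e$, and \eqref{eq:moment} yields
\[
s\,\E[(h'-h)\Delta_{ij}]\le sR\,\E[|h|W_{ij}]\le sR^2\,\E[h^2W_{ij}]\le R^2D\e=D .
\]
Thus \eqref{eq:dev} holds, and Lemma~\ref{lem:oracle} completes the proof.\qed

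\subsection{Proof of Theorem~\ref{thm:random}: random noise with two moments}

Here $T$ may contain heavy observations. We control them with two lemmas, both proved in Appendix~\ref{app:trim}. Each assumes \eqref{eq:moment} with $D=\beta N$.

\begin{lemma}\label{lem:levels}
With probability at least $1-2e^{-D}$, the vector $a$ defined by \eqref{eq:levels} has mean square at most $2$ on each of $I$ and $J$.
\end{lemma}

\begin{lemma}\label{lem:heavy}
With probability at least $1-(24N)^{-\beta}$, every envelope $x$ satisfies
\[
\sum_{t:\,g_t(x)>1}\min\{g_t(x),\,x_{i_t}^2,\,x_{j_t}^2\}\le1200D .
\]
\end{lemma}

The conclusions of Lemmas~\ref{lem:light}, \ref{lem:levels} and~\ref{lem:heavy} hold together, except with probability at most $3e^{-\beta N}+(24N)^{-\beta}$. Since $N\ge2$, this is at most $N^{-\beta}$. Assume that they hold. Given $\Delta\in\B$, choose an envelope $x\ge a$ that covers it.

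Since $T=\{t:g_t(a)\le1\}$, every observation that is light for $x$ belongs to $T$. Let $H$ be the set of heavy observations in $T$. By Lemma~\ref{lem:light}, the left side of \eqref{eq:dev} is at most $160D+\sum_{t\in H}g_t(x)$.

If $t\in H$, then $|h_t|>1/R$, and so membership in $T$ forces $|h_t|\le1/(a_{i_t}a_{j_t})$. Thus $t$ is counted in \eqref{eq:levels}, with $a=a_k$, for both $k=i_t$ and $k=j_t$. It follows that
\[
\sum_{t\in H}h_t^2\,(x_{i_t}^2+x_{j_t}^2)\le20D\sum_k\mu_kx_k^2\le240D .
\]
Moreover, $g_t(x)\le|h_t|x_{i_t}x_{j_t}\le h_t^2\max(x_{i_t}^2,x_{j_t}^2)+\min(x_{i_t}^2,x_{j_t}^2)$, and therefore
\[
g_t(x)\le h_t^2\,(x_{i_t}^2+x_{j_t}^2)+\min\{g_t(x),\,x_{i_t}^2,\,x_{j_t}^2\}.
\]
Summing over $H$ and using Lemma~\ref{lem:heavy} gives $\sum_{t\in H}g_t(x)\le1440D$. This proves \eqref{eq:dev}, and Lemma~\ref{lem:oracle} applies.\qed

\subsection{Proof of Theorem~\ref{thm:lower}: the lower bound}

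We place the signal and the noise in the same small set of columns. Let $L=\max(1,b/2)$, so that $L^2\le1+b^2\le5L^2$. Let $\ell=\lceil4\e m/r\rceil$ and $\alpha=r\ell/m$, so that $4\e\le\alpha\le5\e\le1$. Choose $r$ disjoint groups of $\ell$ columns, and call the intersection of a row with a group a \emph{cell}.

Give each of the $rn$ cells $\omega$ an independent uniform sign $\theta_\omega$. Let $M$ equal $\theta_\omega$ on $\omega$, and $0$ outside the cells. Then $\rank M\le r$. A response in cell $\omega$ takes the values $\pm L$ and has mean $\theta_\omega$. Responses outside the cells are $0$. In the fixed-matrix model we draw one independent response for each entry in advance, and these form $Y$. In the mean-zero model we draw one for each observation, and $Y=M$. The noise is zero if $L=1$, and has magnitude at most $L+1\le b$ otherwise. It suffices to show that \eqref{eq:goal} fails with probability at least $1/2$ for this random instance.

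Let $\mathcal O$ denote the sample together with any randomness used by the estimator. Put $\hat\theta_\omega=\E[\theta_\omega\mid\mathcal O]$, and let $k_\omega$ be the number of observations in $\omega$. Let $\phi(z)$ be the relative entropy of a sign with mean $z$ with respect to a uniform sign, so that $z^2/2\le\phi(z)\le z^2$. Given the locations, the expectation of $\phi(\hat\theta_\omega)$ is the mutual information between $\theta_\omega$ and the responses seen in $\omega$. These consist of at most $k_\omega$ draws that are independent given $\theta_\omega$, so the information is at most $k_\omega\phi(1/L)$. Hence
\begin{equation}\label{eq:info}
\E\hat\theta_\omega^2\le\frac{2\,\E k_\omega}{L^2}=\frac{2s\alpha}{rnL^2}\le0.05 .
\end{equation}

Write the excess error as
\[
\mathcal E=\frac1{nm}\sum_{ij}\Big[(\hat X_{ij}-Y_{ij})^2-(M_{ij}-Y_{ij})^2\Big].
\]
We may assume that $\hat X$ vanishes outside the cells and that $|\hat X|_\infty\le L$, since enforcing this cannot increase $\mathcal E$. Each bracket then lies in $[-4L^2,4L^2]$. At an unobserved entry of $\omega$ we have $\E[Y_{ij}\mid\theta,\mathcal O]=\theta_\omega$. The conditional mean of the bracket is therefore $\E[(\hat X_{ij}-\theta_\omega)^2\mid\mathcal O]\ge1-\hat\theta_\omega^2$. Using the lower bound $-4L^2$ at the observed entries, we obtain
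\[
\E[\mathcal E\mid\mathcal O]\ge\alpha(1-U),\qquad\text{where }\ U=\frac1{rn}\sum_\omega\Big(\hat\theta_\omega^2+\frac{5L^2k_\omega}\ell\Big).
\]
By \eqref{eq:info} and the assumptions on $s$ and $m$, we have $\E U\le0.05+5L^2s/(nm)\le0.055$. So $U\le1/4$ with probability at least $3/4$.

Given $\mathcal O$, the contributions of the cells to $\mathcal E$ are independent, and each has magnitude at most $4L^2\alpha/(rn)$. The conditional variance of $\mathcal E$ is thus at most $16L^4\alpha^2/(rn)$. Since $n\ge300L^4$, Chebyshev's inequality shows that, when $U\le1/4$,
\[
\Pr(\mathcal E\le\alpha/4\mid\mathcal O)\le\frac{64L^4}{rn}\le\frac14 .
\]
Therefore $\mathcal E>\alpha/4\ge\e$ with probability at least $9/16$.\qed

\subsection{Proof of Theorem~\ref{thm:ls}: max-norm constrained least squares}\label{sec:pf4}

Write $\ip AB_S=\frac1s\sum_tA_tB_t$ and $\|A\|_S^2=\ip AA_S$. Part (a) rests on the following lemma, proved in Appendix~\ref{app:iso}.

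\begin{lemma}\label{lem:iso}
Suppose that $s\ge\frac C\e\big(rN\log\frac2\e+\log\frac2\delta\big)$ locations are drawn with replacement. With probability at least $1-\delta$, every $X\in\K$ satisfies $\|X\|^2\le192\|X\|_S^2+\e$.
\end{lemma}

\paragraph{Part (a).}
Let $X^*$ be the projection of $Y$ onto $\K$, and let $Z^*=Y-X^*$. Since $M\in\K$, we have $\|Z^*\|\le\sigma$ and $|Z^*|_\infty\le|Z|_\infty+2$. Let $\hat X$ be a least-squares solution, and put $\Delta=\hat X-X^*\in2\K$. The optimality of $X^*$ gives $\ip{Z^*}\Delta\le0$, and that of $\hat X$ gives $\|\Delta\|_S^2\le2\ip{Z^*}\Delta_S$. Apply Lemma~\ref{lem:iso} to $\Delta/2$, with accuracy $\e/8$ and $\delta=n^{-\beta}/2$. We get
\[
\|\hat X-Y\|^2-\sigma^2\le\|\Delta\|^2-2\ip{Z^*}\Delta\le192\big(\|\Delta\|_S^2-2\ip{Z^*}\Delta\big)+\frac\e2\le384\,\Xi+\frac\e2,
\]
where $\Xi=\sup_{A\in2\K}\big(\ip{Z^*}A_S-\ip{Z^*}A\big)$.

Let $\zeta_t$ be independent uniform signs. Symmetrization, \eqref{eq:groth}, and the usual bound on the maximum of $2^N$ subgaussian variables give
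\[
\E\,\Xi\le\frac{8\sqrt r}s\,\E\max_\xi\sum_t\zeta_tZ^*_t\xi_{i_t}\xi_{j_t}\le10\,\sigma\sqrt{rN/s}.
\]
We now use the inequality of \citet{Bousquet}. If $\Xi$ is a supremum of empirical means of centered functions, each bounded by $B$ and of variance at most $v$, then with probability at least $1-e^{-u}$,
\[
\Xi\le2\,\E\,\Xi+\sqrt{2vu/s}+\tfrac43Bu/s .
\]
Take $v=4\sigma^2$, $B=4(|Z|_\infty+2)$ and $u=\log(2n^\beta)$. This gives $\Xi=O\big(\sigma\sqrt{\beta rN/s}+\beta rN/s\big)$, which is at most $\e/768$ for the stated sample size.

\paragraph{Part (b).}
Let $q=\lfloor r/(8\e)\rfloor$, so that $r/(16\e)\le q\le m$. Choose $q$ disjoint groups of $\lfloor m/q\rfloor\ge m/(2q)$ columns, and define cells as before. A given cell contains no observation with probability at least $e^{-2s/(nq)}\ge\sqrt\e$. The number of empty cells in a row therefore has mean $\nu\ge q\sqrt\e\ge32r$. Its variance is at most $\nu$, because the events that two distinct cells are empty are negatively correlated.

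By Chebyshev's inequality, a row has fewer than $r$ empty cells with probability at most $4/\nu\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the rows have $r$ or more empty cells. Let $X$ equal $1$ on $r$ empty cells in each such row, and $0$ elsewhere. Represent each column in a group by the basis vector of that group, and each row by the indicator vector of its chosen groups. This shows that $\mx X\le\sqrt r$. Thus $X\in\K$ has zero empirical error, while $\|X\|^2\ge r/(4q)\ge2\e$.\qed

\section{Comparison to prior work}

We first compare guarantees for recovering $Y$ under arbitrary noise, and then guarantees for recovering $M$ under mean-zero noise. Exact recovery is a different problem, which requires incoherence; see \citet{Hariri} for its optimal sample complexity.

\subsection{Recovery of $Y$ under arbitrary noise}

The closest results are Theorem 2 of \citet{FS} and Corollary 2(ii) of \citet{KLT}. For $|M|_\infty\le1$ and failure probability $O(1/n)$, the sample sizes are as follows, up to constants.
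\[
\begin{array}{lll}
\text{\citet{FS}:}&\dfrac{rn}\e\Big(1+\dfrac{\sigma^2}\e\Big)\log^3\dfrac1\e&\text{if }|Z|_\infty\le\sqrt{rn/\log n}\\[3mm]
\text{\citet{KLT}:}&\dfrac{rn}\e\,\big(1+|Z|_\infty^2\big)\log n&\\[3mm]
\text{Theorem~\ref{thm:fixed}:}&\dfrac{rn}\e\,\big(1+\sigma_\e^2\big)&
\end{array}
\]
The last line is never larger than the other two. It also remains valid with failure probability $e^{-(n+m)}$.

\citet{CZ} showed that an error of order $\sqrt{rn/s}$ is minimax optimal over the whole class $\K$ at constant noise level. That class contains matrices of rank much larger than $r$, so their lower bound does not settle the question for rank $r$. Theorems~\ref{thm:fixed} and~\ref{thm:lower} do settle it. Bounded noise permits a sample size linear in $1/\e$, even if it is adversarial. Noise concentrated on few entries forces a quadratic sample size, even if it is independent and mean-zero. The exponents in Remark~\ref{rem:minimax} parallel those for aggregating finitely many predictors under a moment condition \citep{Audibert}.

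\subsection{Recovery of $M$ under mean-zero noise}

The guarantees of \citet{NW} and \citet{KLT} contain a factor of $\log n$, as does the finite-variance guarantee of \citet{Minsker}. \citet{Klopp} removed this factor for bounded noise and Bernoulli sampling, when $s\gtrsim m\log n$. \citet{LW} removed it for sampling with replacement, when $s\gtrsim m\log^4n$. Their heavy-tailed result requires uniformly bounded variances and one further condition: symmetric noise, a moment of order greater than two, or $n\ge m\log^4N$.

For uniform sampling, Theorem~\ref{thm:random} improves on these results in three ways:
\begin{itemize}
\item It needs only two moments, with no condition on symmetry or on the shape of the matrix.
\item It has no logarithmic requirement on $s$, and so applies with a constant number of observations per row.
\item It replaces the largest variance by $\sigma_\e^2$, and it allows the noise to be biased.
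\end{itemize}
On the other hand, the estimator \eqref{eq:est} takes $r$ and $\e$ as inputs and relies on uniform sampling, whereas \citet{Klopp} and \citet{LW} allow some non-uniform distributions. We have made no attempt to optimize the constants.

\subsection{Related techniques}

The objective in \eqref{eq:est} is that of \citet{KLT}, whose lower bound also uses repeated columns. \citet{Fang} proposed using the two norms together, for robustness to non-uniform sampling, and \citet{FSS} studied norms that interpolate between them. The use of Grothendieck's inequality with a union bound over signs comes from \citet{SS}.

The division into light and heavy terms is due to Kahn and Szemer\'edi \citep{FKS}. It was combined with trimming by \citet{FO} and \citet{KMO}. The exponential bound for truncated variables is in the spirit of \citet{Catoni}. Regularization of random matrices with two moments was studied by \citet{RV} and \citet{JSS}. The additional ingredients here are the weights $\min(x_ix_j,R)$, which connect the two norms to $\sigma_\e^2$, and the thresholds \eqref{eq:levels}, whose bias is absorbed by the envelopes.

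Appendix~\ref{app:iso} uses the log-determinant regularizer, with which \citet{Christiano} and \citet{MHT} removed logarithms from regret bounds for online matrix prediction. The idea of deriving a cover from a mistake bound appears in \citet{Zhang}. We use a single mistake budget for all scales, which yields one logarithm where the general theorem of \citet{SST} gives three.

\section{Summary}

We have determined, up to constants, the minimax sample complexity of approximate low-rank reconstruction under uniform sampling, for matrices that are large relative to $r$, $1/\e$ and the noise level. The main conclusions are these:
\begin{itemize}
\item One semidefinite program achieves the sample size $O(r(n+m)(1+\sigma_\e^2)/\e)$, for arbitrary fixed noise and for random noise with two moments.
\item This sample size is optimal under each of the moment conditions $\eta_p\le\eta$, for $2\le p\le\infty$. In particular, the term $\sigma^2/\e^2$ in \eqref{eq:FS} is necessary.
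\item Max-norm constrained least squares, with arbitrary tie-breaking, has sample complexity of order $\frac{r(n+m)}\e\big(\frac{\sigma^2}\e+\log\frac1\e\big)$ under the hypotheses of \citet{FS}.
\end{itemize}
The proof of Theorem~\ref{thm:ls}a applies to any sampling distribution, if errors are measured under that distribution. We do not know whether a polynomial-time estimator can achieve \eqref{eq:ours} in that generality.

\appendix

\section{Proof of the Trimming Lemmas}\label{app:trim}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
We treat the rows; the argument for the columns is the same. For a vector $z$ indexed by $I$, write $v(z)=\frac1n\sum_iz_i^2$. Set $z_i=a_i/2$ if $a_i\ge2$, and $z_i=0$ otherwise. If $z_i>0$, then \eqref{eq:levels} fails for $a=z_i$, and in particular $z_i<R$. Multiplying these failed inequalities by $z_i^2$ and summing gives
\begin{equation}\label{eq:z}
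\sum_t\min(h_t^2z_{i_t}^2,1)\ge20D\,v(z).
\end{equation}
Also $a_i^2\le1+4z_i^2$, so $v(a)>2$ implies $v(z)>1/4$.

Now fix a vector $z$ of integers in $[0,R]$ with $v(z)>1/4$. Use $e^u\le1+2u$ on $[0,1]$, then \eqref{eq:product}, and then \eqref{eq:moment} with $W_{ij}=z_i^2$. This shows that the exponential of the left side of \eqref{eq:z} has expectation at most $\exp(2D(v(z)+1))$. The probability of \eqref{eq:z} is therefore at most
\[
\exp\big(2D-18D\,v(z)\big)\le e^{-2D}\exp\Big(-\sum_iz_i^2\Big),
\]
where we used $v(z)>1/4$ and $D\ge n$. The sum of these bounds over $z$ is at most $e^{-2D}\big(\sum_{k\ge0}e^{-k^2}\big)^n\le e^{-D}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Every coordinate of an envelope is at most $\sqrt{6N}$. Fix $q\in\Dy$ with $q\le\sqrt{6N}$; there are at most $N$ such values. For an envelope $x$, let $x^{(q)}$ be obtained by setting to zero all coordinates smaller than $q$. The count
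\[
\nu_q=\#\{t:\ g_t(x)\ge q^2,\ x_{i_t}\ge q,\ x_{j_t}\ge q\}
\]
depends on $x$ only through $z=x^{(q)}$. By \eqref{eq:gmoment}, a single observation is counted with probability at most $36D/(sq^4)$. Hence \eqref{eq:product} gives $\E(2q)^{\nu_q}\le\exp(72D/q^3)$.

Give $z$ the weight $\pi(z)=\prod_{k:\,z_k\ne0}z_k^{-3}$. The total weight of the possible vectors $z$ is at most $(1+\frac87q^{-3})^N\le\exp(2D/q^3)$. Thus
\[
\E\sum_z\pi(z)\,(2q)^{\nu_q(z)}\le\exp(74D/q^3).
\]
Apply Markov's inequality and a union bound over $q$. Except with probability $N(24N)^{-2\beta}\le(24N)^{-\beta}$, all $q$ and all envelopes $x$ satisfy
\begin{equation}\label{eq:count}
\nu_q\log(2q)\le\frac{74D}{q^3}+3\sum_{k:\,x_k\ge q}\log x_k+2\beta\log(24N).
\end{equation}

The function $q^2/\log(2q)$ is increasing for $q\ge1$, and it at least doubles when $q$ doubles. For every $Q\ge1$, we therefore have
\[
\sum_{q\in\Dy,\ q\le Q}\frac{q^2}{\log(2q)}\le\frac{2Q^2}{\log(2Q)} .
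\]
Multiply \eqref{eq:count} by $q^2/\log(2q)$ and sum over $q$. Using $Q=x_k$ for the middle term and $Q=\sqrt{6N}$ for the last term, we get
\[
\sum_qq^2\nu_q\le\frac{148D}{\log2}+6\sum_kx_k^2+48\beta N\le214D+36D+48D\le300D .
\]
Finally, for a heavy observation $t$, let $q\in\Dy$ be largest with $q^2\le\min\{g_t(x),x_{i_t}^2,x_{j_t}^2\}$. Then $t$ is counted in $\nu_q$, and this minimum is less than $4q^2$. The sum in the lemma is therefore at most $4\sum_qq^2\nu_q\le1200D$.
\end{proof}

\section{Comparing True and Empirical Norms on the Max-Norm Ball}\label{app:iso}

We prove Lemma~\ref{lem:iso} in three steps.

\paragraph{A mistake bound.}
Let $\mathcal Q$ be the set of positive semidefinite matrices indexed by $I\cup J$ with diagonal entries at most $1$. Let $X(Q)$ be $\sqrt r$ times the $I\times J$ block of $Q$. Taking Gram matrices shows that every $X\in\K$ equals $X(Q)$ for some $Q\in\mathcal Q$.

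Put $\Psi(Q)=-4r\log\det(\mathrm{Id}+Q)$. By Hadamard's inequality, $-3rN\le\Psi\le0$ on $\mathcal Q$. Write $B=\mathrm{Id}+Q$. For a symmetric direction $H$, let $H'=B^{-1/2}HB^{-1/2}$, so that $H_{ij}=(B^{1/2}e_i)^\top H'(B^{1/2}e_j)$. The second derivative of $\Psi$ in this direction is
\[
4r\,\mathrm{tr}(H'^2)\ge\frac{4rH_{ij}^2}{B_{ii}B_{jj}}\ge X(H)_{ij}^2\qquad\text{for all }i\in I,\ j\in J .
\]
For $\Theta\in\R^{n\times m}$, let $F_\Theta(Q)=\Psi(Q)-\sum_{ij}\Theta_{ij}X(Q)_{ij}$. Let $X_\Theta$ be the value of $X(\cdot)$ at the minimizer of $F_\Theta$ over $\mathcal Q$. The bound on the second derivative gives
\begin{equation}\label{eq:sc}
F_\Theta(Q')\ge\min_{\mathcal Q}F_\Theta+\tfrac12|X(Q')-X_\Theta|_\infty^2\qquad\text{for all }Q'\in\mathcal Q .
\end{equation}

Fix a target $X=X(Q)\in\K$. Suppose that $\xi(X-X_\Theta)_{ij}>\gamma>0$ for some entry and some sign $\xi$. An \emph{update of size $\gamma$} replaces $\Theta$ by $\Theta'=\Theta+\gamma\xi e_ie_j^\top$. By \eqref{eq:sc},
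\[
\min F_{\Theta'}\ge\min F_\Theta-\gamma\xi(X_\Theta)_{ij}-\gamma^2/2,
\]
while $F_{\Theta'}(Q)=F_\Theta(Q)-\gamma\xi X_{ij}$. The gap $F_\Theta(Q)-\min F_\Theta$ thus decreases by at least $\gamma^2/2$. This gap is nonnegative, and it is at most $3rN$ when $\Theta=0$. In any sequence of updates starting from $0$, the squared sizes therefore sum to at most $6rN$.

\paragraph{Comparing two samples.}
Let $S'$ be an independent copy of the sequence $S$ of locations. Set
\[
\Lambda=\lceil\log_4(72/\e)\rceil,\qquad\rho=\frac{\e}{2304\Lambda},\qquad\gamma_l=2^{-l}\quad(1\le l\le\Lambda).
\]
Given $X\in\K$, start from $\Theta=0$ and proceed in stages $l=1,\dots,\Lambda$. In stage $l$, make updates of size $\gamma_l$ at locations in $S\cup S'$ until $|X-X_\Theta|\le\gamma_l$ at all of these locations. Let $\Theta_l$ be the result, and let $k_l$ be the total number of updates made so far. The mistake bound gives
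\begin{equation}\label{eq:budget}
\sum_l\gamma_l^2k_l\le\tfrac43\cdot6rN=8rN .
\end{equation}

Pair the $t$-th locations of $S$ and $S'$, and condition on the unordered pairs. Each pair is then split between the two samples by an independent fair coin. For a fixed set $A$ of entries, let $S(A)$ and $S'(A)$ count the observations of each sample in $A$. We have
\[
\E\big[(3/2)^{S'(A)}\,2^{-S(A)}\big]\le1,
\]
because a pair with zero, one or two members in $A$ contributes an expected factor of $1$, $1$ or $3/4$, respectively.

The unordered pairs determine a list of at most $4s\Lambda$ possible updates. Give a multiset of $k$ such updates the weight $\rho^k$. The total weight is at most $(1-\rho)^{-4s\Lambda}\le e^{8s\Lambda\rho}$. Each multiset determines a matrix $\Theta$, and hence, for each $l$, a set $A=\{(i,j):|(X_\Theta)_{ij}|>2\gamma_l\}$. Give level $l$ the further weight $2^{-l}$, and apply Markov's inequality to the weighted sum. With probability at least $1-\delta/2$, all multisets and levels satisfy
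\begin{equation}\label{eq:swap}
S'(A)\le2S(A)+3\big(k\log(1/\rho)+l+8s\Lambda\rho+\log(2/\delta)\big).
\end{equation}

For $\Theta=\Theta_l$, we have $\{|X|>3\gamma_l\}\subseteq A\subseteq\{|X|>\gamma_l\}$ on $S\cup S'$. Also, for $|z|\le1$,
\[
z^2\le9\gamma_\Lambda^2+36\sum_l\gamma_l^2\,\ind{|z|>3\gamma_l},\qquad\sum_l\gamma_l^2\,\ind{|z|>\gamma_l}\le\tfrac43z^2 .
\]
Multiply \eqref{eq:swap} by $36\gamma_l^2/s$, sum over $l$, and use \eqref{eq:budget}. For every $X\in\K$, we obtain
\begin{align}
\|X\|_{S'}^2&\le96\|X\|_S^2+9\cdot4^{-\Lambda}+288\Lambda\rho+\frac{864\,rN\log(1/\rho)+48+36\log(2/\delta)}s\notag\\
&\le96\|X\|_S^2+\e/2 .\label{eq:two}
\end{align}
The last step uses $\log(1/\rho)=O(\log(2/\e))$ and the assumed sample size.

\paragraph{Removing the second sample.}
Suppose that, for a given $S$, some $X\in\K$ satisfies $\|X\|^2>192\|X\|_S^2+\e$. Fix such an $X$. Since $|X|_\infty\le1$, the variance of $\|X\|_{S'}^2$ is at most $\|X\|^2/s$. By Chebyshev's inequality, $\|X\|_{S'}^2\ge\frac12\|X\|^2$ with probability at least $1-4/(s\e)\ge1/2$, and in that case \eqref{eq:two} fails. Since \eqref{eq:two} fails with probability at most $\delta/2$, such samples $S$ have probability at most $\delta$.\qed

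\end{document}
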